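\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\CN}{\mathbb C}
\newcommand{\CP}{{\mathbb C}{\bf P}}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathcal P}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Int}{\operatorname{int}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Question}

\title{Root clustering along a complex line: superlinearly many stability regions via envelopes of quartics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the set of complex numbers $\lambda$ for which all roots of a polynomial $p+\lambda q$ lie in a given semialgebraic region $\Omega$. This set is the section of a stratum of Violet's $D$-stratification by a complex line. For a disc or a half-plane the stratum itself is contractible.

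We show that the number of connected components of the section has no bound linear in the degree. If both $\Omega$ and its complement have interior points, then for all sufficiently large $n$ there is a pencil of degree at most $n$ with more than $n\,2^{\alpha(n)-7}$ stability regions, where $\alpha$ is the inverse Ackermann function. If $\Omega$ is symmetric about the real axis, $p$ and $q$ can be taken real.

The same lower bound follows for sections of the symmetrized polydisc by complex lines, and for the number of holes in the image of a disc under a rational function. No matching upper bound is obtained.
\end{abstract}
\tableofcontents

\section{Introduction}

A root clustering problem asks which polynomials of a given family have their roots in a prescribed region $\Omega\subset\CP^1$. The left half-plane gives Hurwitz stability, and the unit disc gives Schur stability.

G.~Violet \cite{Vio2015} treated the family of all polynomials of degree $n$. It splits into \emph{$D$-strata} $(k,l,m)$, which consist of the polynomials with $k$ roots in $\Omega$, $l$ roots in $\overline\Omega\setminus\Omega$ and $m$ roots outside $\overline\Omega$. For locally closed $\Omega$ a stratum is a product of symmetric products of planar sets, and this determines its topology. For an open disc or half-plane every stratum is connected, and the stable stratum $(n,0,0)$ is a cell.

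A control problem usually supplies only an affine subspace of the space of polynomials. The regions of its $D$-decomposition are the components of the sections of strata by that subspace \cite[Section 4]{Vio2015}. So one wants to know how much of the simplicity of a stratum survives in its sections. We consider the smallest complex subspaces, the pencils
\[
p(z)+\lambda q(z),\qquad \lambda\in\CN,\qquad p\ \text{monic},\quad \deg q<\deg p .
\]
These are the characteristic polynomials of a plant $q/p$ closed by one complex gain. The \emph{degree} of the pencil is $\deg p$. Its \emph{stability regions} are the connected components of the set of $\lambda$ for which all roots lie in $\Omega$.

For a disc or a half-plane, a real line in the $\lambda$-plane contains $O(n)$ stability intervals. All the pencils that we know of in the literature also have $O(n)$ stability regions in the whole $\lambda$-plane. We show that this is not the general behaviour. Below, $\alpha$ is the inverse Ackermann function of Definition \ref{ackermann}, which tends to infinity.

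\begin{theorem}\label{intro1}
Let $\Omega\subset\CP^1$ be a semialgebraic set such that both $\Omega$ and its complement have interior points, and let $\alpha(n)\ge5$. Then some pencil of degree at most $n$ has more than
\[
n\,2^{\alpha(n)-7}
\]
stability regions. If $\Omega$ is invariant under complex conjugation, then $p$ and $q$ can be chosen with real coefficients.
\end{theorem}

The full formulation is Theorem \ref{main}. It has two consequences in function theory, both proved in Proposition \ref{function}. Recall that the symmetrized polydisc $\mathbb G_n\subset\CN^n$ is the image of the unit polydisc under the elementary symmetric functions.

\begin{theorem}\label{intro2}
Let $\alpha(n)\ge5$.
\begin{enumerate}
\item Some complex affine line meets $\mathbb G_n$ in more than $n\,2^{\alpha(n)-7}$ connected components.
\item For some rational function of degree at most $n$, the complement of the image of the closed unit disc has more than $n\,2^{\alpha(n)-7}$ connected components.
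\end{enumerate}
\end{theorem}

These results are asymptotic. They exclude every estimate of the form $Cn$, but they say nothing useful about degrees that occur in computations. The constant $2^{-7}$ depends on the normalisation of $\alpha$.

The proof has three parts. First we arrange $N$ quartic polynomials and $N$ lines so that the lower envelope of the quartics crosses the upper envelope of the lines on the order of $N2^{\alpha(N)}$ times. Next we flatten this picture vertically. The region above a quartic, or below a line, is then imitated by the set of unstable gains of a pencil of degree at most three. Finally we merge these $2N$ pencils into one by placing them at separate points of the border of $\Omega$. Under this merging the degrees add, and the unstable sets are approximately united.

Section 2 reviews earlier work and the sources of the ideas. Section 3 introduces the Ackermann hierarchy and a group of rescalings of polynomials. Section 4 constructs the quartics and the lines. Section 5 merges pencils for a general region $\Omega$. Section 6 proves the main results and ends with open questions. Apart from elementary complex analysis, the proofs of the main results use only the triangulation of semialgebraic sets \cite{BCR1998}.

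\section{Historical review}

The decomposition of a parameter space by the number of stable roots goes back to Yu.I.~Neimark \cite{Nei1949}. Its regions were counted by E.N.~Gryazina and B.T.~Polyak \cite{Gry2004,GP2006}; see also the survey \cite{GPT2008}. For a disc or a half-plane and one complex parameter they showed that there are at most $(n-1)^2+2$ regions in total. That count includes the regions of every stability index, so it leaves open how many of them can be stable. Yu.P.~Nikolaev \cite{Nik2002} found a family with two real parameters and $n-1$ stability regions. For a real plant and one real gain, the sharp bound is $\lceil n/2\rceil$ stability intervals \cite{BMM2019}. We know of no earlier superlinear example with one complex parameter.

J.~Borcea and B.~Shapiro \cite{BS2004} classified generic real pencils with respect to the stratification by root multiplicities. An analogous theory for stabilities is named as a goal in \cite{Vio2015}, where the convexity-like properties of strata are also left for later study. Theorem \ref{intro1} bears on both topics.

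In complex analysis, N.~Nikolov, P.~Pflug and W.~Zwonek \cite{NPZ2008} proved that every non-empty section of $\mathbb G_2$ by a complex line is contractible. For $n\ge3$ they found a line that meets $\mathbb G_n$ in a disconnected set. Images of the disc under univalent rational functions are quadrature domains. S.-Y.~Lee and N.G.~Makarov \cite{LM2016} proved that any quadrature domain of order $d\ge3$ has at most $2d-2$ complementary components. By Theorem \ref{intro2}, no linear bound of this kind holds once the image of the disc may overlap itself.

The function $\alpha$ enters through Davenport--Schinzel sequences \cite{HS1986,SA1995}. The recursion in Section 4 follows the combinatorial scheme by which P.K.~Agarwal, M.~Sharir and P.~Shor \cite{ASS1989} obtained sequences of order four and length $\Theta(N2^{\alpha(N)})$; see also \cite{Niv2010}. The idea of realising such recursions by inserting small copies of a configuration is due to A.~Wiernik and M.~Sharir \cite{WS1988} and to P.~Shor. Shor also obtained $N$ quartics whose envelope has $\Omega(N\alpha(N))$ pieces; see \cite{SA1995}. Many pieces of a single envelope do not suffice for us, because they may all border the same stability region. We need the gap between two envelopes to close repeatedly, so we give the construction in full.

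The merging in Section 5 is a form of a familiar device, the addition of lightly damped terms at well separated frequencies. J.~L\"ofberg \cite{Lof2026} recently used this device to combine many Hurwitz conditions into one affine family. Poles with small residues play a similar role in \cite{SLL2014}.

\section{Prerequisites: Ackermann hierarchy and frames}

We write $h^{[y]}$ for the $y$-th iterate of a function $h$.

\begin{definition}\label{ackermann}
For integers $k,y\ge1$ put $A_1(y)=2y$ and $A_{k+1}(y)=A_k^{[y]}(1)$. The \emph{inverse Ackermann function} is
\[
\alpha(n)=\min\{k\mid A_k(k)\ge n\}.
\]
\end{definition}

By induction, each $A_k$ is increasing, with $A_k(y)\ge2y$, $A_k(1)=2$ and $A_k(2)=4$. For $k\ge2$ we have $A_k(y+1)=A_{k-1}(A_k(y))\ge2A_k(y)$, and hence $A_k(y)\ge2^y$.

The size of our construction will be given by the numbers $\beta(k,m)$, where $k,m\ge0$. They are defined by $\beta(0,m)=\beta(k,0)=1$ and, for $k,m\ge1$, by
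\begin{equation}\label{beta}
\beta(k,m)=2\mu\,\beta(k-1,\mu),\qquad \mu=\beta(k,m-1).
\end{equation}

\begin{lemma}\label{growth}
If $k\ge2$, then $16\,\beta(k,2^k)\le A_{k+2}(k+2)$.
\end{lemma}
\begin{proof}
Put $h_k(y)=2y\beta(k,y)$, so that $\beta(k,y)=h_{k-1}^{[y]}(1)$ for $k\ge1$. We claim that $4h_k(y)\le A_{k+1}(4y)$ for all $y\ge1$. For $k=0$ both sides equal $8y$. If the claim holds for $k-1$, then iterating it gives
\begin{equation}\label{betabound}
4\beta(k,y)\le A_k^{[y]}(4)=A_{k+1}(y+2).
\end{equation}
Since $2y\le2^y$, it follows that
\[
4h_k(y)\le2^yA_{k+1}(y+2)\le A_{k+1}(2y+2)\le A_{k+1}(4y).
\]
This proves the claim, and with it (\ref{betabound}) for all $k\ge1$. For $k\ge2$ we have $2^k+4\le2^{k+1}\le A_{k+2}(k+1)$. Therefore
\[
16\beta(k,2^k)\le A_{k+1}(2^k+4)\le A_{k+1}(A_{k+2}(k+1))=A_{k+2}(k+2).\qedhere
\]
\end{proof}

Let $\PP$ be the space of real polynomials of degree at most four. A \emph{well} is a polynomial of degree four with positive leading coefficient. A \emph{quadratic} is any polynomial $f$ of degree at most two, and $\kappa(f)$ denotes its coefficient of $x^2$.

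\begin{definition}
A \emph{frame} is a transformation $B$ of $\PP$ of the form
\[
(Bf)(x)=\ell(x)+\delta^2f\Bigl(\frac{x-b}{\delta}\Bigr),
\]
where $b\in\R$, $\delta\in\R\setminus\{0\}$, and $\ell$ is a real polynomial of degree at most one. We write $B[X]=b+\delta X$.

Let $T>0$. The \emph{$T$-window} of $B$ is the interval $\{B[X]\mid |X|\le T\}$. A polynomial $f\in\PP$ is \emph{$T$-high in $B$} if $B^{-1}f>T$ on $[-T,T]$. It is \emph{$T$-low in $B$} if $B^{-1}f<-T$ on $[-T,T]$.
\end{definition}

Frames form a group, and $(EB)[X]=E[B[X]]$. They take wells to wells and quadratics to quadratics, and they preserve $\kappa$. They also preserve inequalities, because
\[
(Bf-Bg)(B[X])=\delta^2(f-g)(X).
\]
Being $T$-high or $T$-low in $B$ is an open condition on $f$.

\begin{lemma}\label{window}
For every $T>0$ and every finite set $\mathcal B$ of frames there is $T'>0$ with the following property. Let $E$ be any frame and let $B\in\mathcal B$. Then the $T$-window of $EB$ lies in the $T'$-window of $E$. Moreover, every polynomial that is $T'$-high ($T'$-low) in $E$ is $T$-high ($T$-low) in $EB$.
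\end{lemma}
\begin{proof}
After applying $E^{-1}$ we may assume that $E$ is the identity. Take $T'$ larger than both $|x|$ and $|\ell(x)|+\delta^2T$, for every $B\in\mathcal B$ and every $x$ in the $T$-window of $B$.
\end{proof}

\section{Geometry of two envelopes}

We construct families of wells with many places, called blocks, at which the lowest wells form a prescribed picture. The induction works because this picture can be prescribed with arbitrary precision.

\begin{definition}
Let $m\ge0$. An \emph{$m$-specification} $\Sigma$ consists of:
\begin{enumerate}
\item a number $T>0$;
\item quadratics $\pi_1,\ldots,\pi_m$ with $\kappa(\pi_1)<\ldots<\kappa(\pi_m)$, together with open sets $O_a\subset\PP$ such that $\pi_a\in O_a$;
\item two finite sets of quadratics, the \emph{upper guards} $u$ and the \emph{lower guards} $v$, such that $\kappa(v)<\kappa(\pi_a)<\kappa(u)$ for all $u$, $v$ and $a$.
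\end{enumerate}
\end{definition}

\begin{definition}
A \emph{$\Sigma$-system of multiplicity $r$} is a finite indexed family of wells together with a finite family of frames, called \emph{blocks}. Each block $B$ has an ordered list $f_1,\ldots,f_m$ of $m$ different wells of the family, called its \emph{members}. The following conditions are required.
\begin{enumerate}
\item[(S1)] $B^{-1}f_a\in O_a$ for $a=1,\ldots,m$.
\item[(S2)] Every well that is not a member of $B$ is $T$-high in $B$.
\item[(S3)] If $B\ne B'$ are blocks, then their $T$-windows are disjoint. Moreover, $B'u$ is $T$-high in $B$ for every upper guard $u$, and $B'v$ is $T$-low in $B$ for every lower guard $v$.
\item[(S4)] Every well is a member of exactly $r$ blocks.
\end{enumerate}
\end{definition}

If $L$ is a $\Sigma$-system and $E$ is a frame, then the wells $Ef$ and the blocks $EB$ form a $\Sigma$-system, which we denote by $EL$.

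Fix $c\in\R$ and write $\hat f(x)=f(x)-cx^2$. For $R>0$ define two frames $M_+$ and $M_-$ by
\[
(M_\pm f)(x)=cx^2+\hat f(\pm x-R).
\]
They have $b=\pm R$, $\delta=\pm1$ and $\ell(x)=cx^2-c(x\mp R)^2$. They are mirror images of each other: $(M_-f)(x)=(M_+f)(-x)$. Direct substitution gives
\begin{align}
(M_\pm^{-1}f)(X)&=cX^2+\hat f(\pm(X+R)),\label{inverse}\\
(M_\mp^{-1}M_\pm f)(X)&=cX^2+\hat f(-X-2R).\label{across}
\end{align}

\begin{lemma}\label{mirror}
Let $L$ be a $\Sigma$-system, and suppose that $\kappa(v)<c<\kappa(u)$ for all guards $u$ and $v$. Then for all large $R$ the disjoint union $M_+L\sqcup M_-L$ is a $\Sigma$-system of the same multiplicity.
\end{lemma}
\begin{proof}
Only the conditions that relate the two copies need checking. Let $T'$ be given by Lemma \ref{window} for the blocks of $L$. The $T'$-windows of $M_+$ and $M_-$ are disjoint once $R>T'$.

Let $f$ be a well of $L$, or let $f=B'u$ for a block $B'$ and an upper guard $u$. Then $\hat f(x)\to+\infty$ as $x\to-\infty$. By (\ref{across}), $M_\pm f$ is $T'$-high in $M_\mp$ for large $R$. If $f=B'v$ for a lower guard $v$, then $\hat f(x)\to-\infty$, so $M_\pm f$ is $T'$-low in $M_\mp$ for large $R$. Lemma \ref{window} now gives (S2) and (S3).
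\end{proof}

\begin{proposition}\label{systems}
For all $k,m\ge0$ and every $m$-specification $\Sigma$ there is a $\Sigma$-system of multiplicity $2^k$ with exactly $\beta(k,m)$ blocks.
\end{proposition}
\begin{proof}
We use induction on $(k,m)$ in lexicographic order, for all specifications at once. If $m=0$, take one block and no wells. If $k=0$, take the identity as the only block, with members $\pi_a+\eta x^4$ for a small $\eta>0$. Now let $k,m\ge1$.

\emph{Step 1: the local system.}
Let $\Sigma_0$ be obtained from $\Sigma$ by deleting $\pi_m$ and $O_m$. Let $\Sigma_1$ be $\Sigma_0$ with $\pi_m$ added to the upper guards. Both are $(m-1)$-specifications. By induction there is a $\Sigma_1$-system $L$ of multiplicity $2^k$ with blocks $B_1,\ldots,B_\mu$, where $\mu=\beta(k,m-1)$. Since $\pi_m$ is an upper guard,
\begin{equation}\label{guard}
B_j\pi_m\ \text{ is $T$-high in $B_l$ whenever } l\ne j.
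\end{equation}

\emph{Step 2: one quadratic serves two blocks.}
Put $c=\kappa(\pi_m)$ and write $(B_j\pi_m)(x)=cx^2+s_jx+t_j$. Define
\[
Q_j(x)=cx^2+s_j\frac{x^2-R^2}{2R}+t_j .
\]
By (\ref{inverse}), for both choices of sign,
\[
(M_\pm^{-1}Q_j)(X)=(B_j\pi_m)(X)+\frac{s_j}{2R}X^2 .
\]
So $M_\pm^{-1}Q_j\to B_j\pi_m$ and $\kappa(Q_j)\to c$ as $R\to\infty$.

Let $O'_j$ be the open set of all $f\in\PP$ such that, for both choices of sign,
\begin{equation}\label{Oprime}
(M_\pm B_j)^{-1}f\in O_m,\qquad f\ \text{ is $T$-high in $M_\pm B_l$ for all } l\ne j .
\end{equation}
By (\ref{guard}) and Lemma \ref{mirror} we can fix $R$ so large that:
\begin{itemize}
\item $Q_j\in O'_j$ for all $j$;
\item $\kappa(v)<\kappa(Q_j)<\kappa(u)$ for all $j$ and all guards $u,v$ of $\Sigma$;
\item $D=M_+L\sqcup M_-L$ is a $\Sigma_0$-system of multiplicity $2^k$.
\end{itemize}
The first two conditions are open. So we may perturb the quadratics $Q_j$ and renumber the blocks $B_j$ to obtain also $\kappa(Q_1)<\ldots<\kappa(Q_\mu)$.

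\emph{Step 3: the global system.}
Choose a quadratic $u_*$ with $\kappa(u_*)>\kappa(Q_\mu)$ such that $u_*\le f$ on $\R$ for every well $f$ of $D$. This is possible because a well minus a quadratic is bounded below. Define a $\mu$-specification $\Sigma'$ by the following data:
\begin{itemize}
\item the number $T'$ given by Lemma \ref{window} for $T$ and the blocks of $D$;
\item the quadratics $Q_j$ and the sets $O'_j$;
\item the upper guards $u_*$ and $Bu$, and the lower guards $Bv$, where $B$ runs over the blocks of $D$ and $u,v$ run over the guards of $\Sigma$.
\end{itemize}
By induction there is a $\Sigma'$-system $G$ of multiplicity $2^{k-1}$ with $\beta(k-1,\mu)$ blocks.

\emph{Step 4: substitution.}
We insert a copy of $D$ into every block of $G$. Let $E$ run over the blocks of $G$. The wells of the new system are the wells of $G$ and the wells $Ef$, where $f$ is a well of $D$. Its blocks are the frames $EB$, where $B$ is a block of $D$. By (\ref{beta}) there are $\beta(k,m)$ of them.

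Let $B=M_\pm B_j$ have members $f_1,\ldots,f_{m-1}$ in $D$. The members of $EB$ are $Ef_1,\ldots,Ef_{m-1}$, followed by the $j$-th member of $E$ in $G$. We check the four conditions.

(S1) For the first $m-1$ members this is (S1) for $D$. The last member $h$ satisfies $E^{-1}h\in O'_j$, so (\ref{Oprime}) applies.

(S2) A well that is not a member of $EB$ is of one of four kinds.
\begin{itemize}
\item It is $Ef$, where $f$ is not a member of $B$. Then use (S2) for $D$.
\item It is the $l$-th member of $E$, with $l\ne j$. Then use (\ref{Oprime}) for $O'_l$.
\item It is a well of $G$ that is not a member of $E$. Then it is $T'$-high in $E$, and hence $T$-high in $EB$.
\item It is $E'f$ with $E'\ne E$. Then $E'f\ge E'u_*$, and $E'u_*$ is $T'$-high in $E$ by (S3) for $G$. Hence $E'f$ is $T$-high in $EB$.
\end{itemize}

(S3) Consider two different blocks $EB$ and $E'B'$. If $E=E'$, use (S3) for $D$. If $E\ne E'$, use (S3) for $G$ with the guards $B'u$ and $B'v$, and then Lemma \ref{window}.

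(S4) A well $Ef$ is a member of $2^k$ blocks, as $f$ is in $D$. A well of $G$ is a member of $2^{k-1}$ blocks $E$ of $G$. If it is the $j$-th member of $E$, then $E$ contributes exactly the two blocks $EM_+B_j$ and $EM_-B_j$. This gives $2^k$ blocks in total.
\end{proof}

We now choose a specification in which a single line cuts all the members of a block.

\begin{theorem}[Alternation of two envelopes]\label{sandwich}
Let $\alpha(n)\ge5$. For some $N\le n/6$ there are wells $f_1,\ldots,f_N$ and real polynomials $g_1,\ldots,g_N$ of degree at most one with the following properties.
\begin{enumerate}
\item There are more than $n\,2^{\alpha(n)-7}$ compact intervals with pairwise disjoint interiors such that the function
\[
\Delta(x)=\min_jf_j(x)-\max_jg_j(x)
\]
is negative at the endpoints of each interval and positive at its midpoint.
\item Each of the two families splits into pairs of the form $f(x)$, $f(-x)$.
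\end{enumerate}
\end{theorem}
\begin{proof}
Put $k=\alpha(n)-3\ge2$ and $m=2^k$. By Lemma \ref{growth} and the definition of $\alpha$, we have $16\beta(k,m)<n$.

Consider the $m$-specification with $T=m$, no upper guards, the single lower guard $v=\frac18$, and
\[
\pi_a(X)=a(X-a)^2,\qquad
O_a=\bigl\{f\bigm| f(a)<\tfrac18,\ \ f(j+\tfrac12)>\tfrac18\ \text{ for } 1\le j<m\bigr\}.
\]
Take the system given by Proposition \ref{systems}. Apply Lemma \ref{mirror} with $c=\frac12$ repeatedly, as long as the resulting number of blocks is at most $n/6$. This can be done at least once. We obtain a system of multiplicity $2^k$ with $N$ blocks, where $n/12<N\le n/6$.

Each block has $2^k$ members and each well belongs to $2^k$ blocks, so there are $N$ wells. These are the $f_j$. The $g_j$ are the $N$ polynomials $Bv$, one for each block $B$. The last application of Lemma \ref{mirror} gives the second property.

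Fix a block $B$. At the point $B[a]$, where $1\le a\le m$, the $a$-th member of $B$ is smaller than $Bv$. So $\Delta(B[a])<0$. At the point $B[j+\frac12]$, where $1\le j<m$, every well is larger than $Bv$ by (S1) and (S2). At the same point $B'v<Bv$ for every other block $B'$, by (S3). So $\Delta(B[j+\frac12])>0$.

Thus the $T$-window of $B$ contains $m-1$ intervals of the required kind. The windows are disjoint, so the total number of intervals is
\[
(2^k-1)N>\frac34\cdot2^{\alpha(n)-3}\cdot\frac n{12}=n\,2^{\alpha(n)-7}.\qedhere
\]
\end{proof}

For quartics and lines this order of growth is best possible. By \cite{ASS1989}, the lower envelope of $N$ quartics has $O(N2^{\alpha(N)})$ pieces. The upper envelope of $N$ lines has at most $N$ pieces. On each piece of their common refinement, $\Delta$ is a polynomial of degree four.

\section{Stability theories and merging of pencils}

As in \cite{Vio2015}, a semialgebraic set $\Omega\subset\CP^1$ defines the stable set $\Omega$, the semistable set $\Omega_{ss}=\overline\Omega\setminus\Omega$ and the unstable set $\Omega_{un}=\CP^1\setminus\overline\Omega$. Let $\HH$ be the open upper half-plane, and let $\overline\HH=\HH\cup\R\cup\{\infty\}$.

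\begin{definition}
The set $\Omega$ is \emph{two-sided} if $\Int\Omega$ and $\Omega_{un}$ are both non-empty. It is \emph{symmetric} if it is invariant under complex conjugation.
\end{definition}

\begin{lemma}\label{arc}
Let $\Omega$ be two-sided. Then there is a smooth arc $\Gamma\subset\CN$ such that every $t\in\Gamma$ has a unit tangent vector $\tau$ with the following property. For every compact set $Z\subset\HH$ and all small $\delta>0$,
\[
t+\delta\tau Z\subset\Omega_{un},\qquad t-\delta\tau Z\subset\Int\Omega .
\]
If $\Omega$ is symmetric, then $\Gamma$ can be chosen disjoint from $\R$, and the pair $(\bar t,-\bar\tau)$ has the same property as $(t,\tau)$.
\end{lemma}
\begin{proof}
Take a semialgebraic triangulation of $\CP^1$ compatible with $\Omega$. Every open triangle lies in $\Int\Omega$ or in $\Omega_{un}$, and both kinds occur. The sphere with the vertices removed is connected, so some edge separates triangles of different kinds. Let $\Gamma$ be a smooth open subarc of this edge in $\CN$, and choose $\tau$ so that $i\tau$ points into $\Omega_{un}$.

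If $\Omega$ is symmetric, then $\Gamma$ is not contained in $\R$, because its two sides are of different kinds. So we can shrink $\Gamma$ to avoid $\R$. The last claim follows from $i(-\bar\tau)=\overline{i\tau}$.
\end{proof}

For a rational function $\Lambda$ put $\Lambda^*(\zeta)=\overline{\Lambda(-\bar\zeta)}$.

\begin{proposition}\label{merge}
Let $\Omega$ be two-sided. Let $W\subset\CN\setminus\{0\}$ be finite, and let $C\subset\CN\setminus\{0\}$ be compact and non-empty. Suppose that non-constant rational functions $\Lambda_1,\ldots,\Lambda_r$ satisfy
\[
\Lambda_j(\infty)=\infty,\qquad W\cap\bigcup_j\Lambda_j(\overline\HH)=\varnothing,\qquad C\subset\bigcup_j\Lambda_j(\HH).
\]
Then there is a pencil $p+\lambda q$ of degree at most $\sum_j\deg\Lambda_j$, with $p$ and $q$ coprime, such that:
\begin{enumerate}
\item for $\lambda\in W$, all roots of $p+\lambda q$ lie in $\Int\Omega$;
\item for $\lambda\in C$, some root of $p+\lambda q$ lies in $\Omega_{un}$.
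\end{enumerate}
If $\Omega$ is symmetric and the list $\Lambda_1,\ldots,\Lambda_r$ splits into pairs $\Lambda,\Lambda^*$, then $p$ and $q$ can be chosen real.
\end{proposition}
\begin{proof}
Choose distinct points $t_1,\ldots,t_r$ with vectors $\tau_1,\ldots,\tau_r$ that have the property of Lemma \ref{arc}. Put $G_j=1/\Lambda_j$, so that $G_j(\infty)=0$. For $\delta>0$ define
\[
F_\delta(z)=\sum_{j=1}^rG_j\Bigl(\frac{z-t_j}{\delta\tau_j}\Bigr).
\]
Since $F_\delta(\infty)=0$, we can write $F_\delta=-q/p$ in lowest terms, with $p$ monic and $\deg q<\deg p\le\sum_j\deg\Lambda_j$. For $\lambda\ne0$, the roots of $p+\lambda q$ are the solutions of $F_\delta(z)=1/\lambda$. We show that every sufficiently small $\delta$ works.

Suppose that claim 1 fails along a sequence $\delta\to0$. After passing to a subsequence, there are a fixed $\lambda\in W$ and points $z_\delta\notin\Int\Omega$ with $F_\delta(z_\delta)=1/\lambda$. We may also assume that each sequence $(z_\delta-t_j)/(\delta\tau_j)$ converges to a point $\zeta_j\in\CP^1$. Since the $t_j$ are distinct, at most one $\zeta_j$ is finite. If none is finite, then $F_\delta(z_\delta)\to0$, which is impossible. If $\zeta_j$ is finite, then $\im\zeta_j\ge0$ by Lemma \ref{arc}, and $F_\delta(z_\delta)\to G_j(\zeta_j)$. Hence $\lambda=\Lambda_j(\zeta_j)\in\Lambda_j(\overline\HH)$, which contradicts the hypothesis.

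For claim 2, let $\lambda_0\in C$ and choose $j$ and $\zeta_0\in\HH$ with $G_j(\zeta_0)=1/\lambda_0$. Take a closed disc $Z\subset\HH$ centred at $\zeta_0$ such that $G_j$ has no pole in $Z$ and $G_j\ne1/\lambda_0$ on $\partial Z$. As $\delta\to0$, the functions $F_\delta(t_j+\delta\tau_j\zeta)$ converge to $G_j(\zeta)$ uniformly on $Z$. By Rouch\'e's theorem there is a neighbourhood of $\lambda_0$ such that, for all $\lambda$ in it and all small $\delta$, the equation $F_\delta(z)=1/\lambda$ has a solution in $t_j+\delta\tau_jZ$. This disc lies in $\Omega_{un}$ for small $\delta$. Finitely many such neighbourhoods cover $C$, which proves claim 2.

In the symmetric case, use $(t,\tau)$ for $\Lambda$ and $(\bar t,-\bar\tau)$ for its partner $\Lambda^*$, with different points $t\in\Gamma$ for different pairs. With $G=1/\Lambda$, the two corresponding terms of $F_\delta$ are
\[
G\Bigl(\frac{z-t}{\delta\tau}\Bigr)\qquad\text{and}\qquad\overline{G\Bigl(\frac{\bar z-t}{\delta\tau}\Bigr)}.
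\]
So $F_\delta(\bar z)=\overline{F_\delta(z)}$, and $p$ and $q$ are real.
\end{proof}

\section{Topology of a line section of a $D$-stratum}

The next lemma turns the region above the graph of a quartic into the image of a half-plane. For $f\in\PP$ put
\[
f^\flat(x)=\frac{f(x)}{(1+x^2)^2}.
\]
Passing from $f$ to $f^\flat$ preserves all pointwise inequalities between polynomials.

\begin{lemma}\label{cubic}
For every $f\in\PP$ there is a family of rational functions $\Phi_f=\Phi_{f,\varepsilon}$, $\varepsilon>0$, of degree at most three and with $\Phi_f(\infty)=\infty$, that has the following properties. For any fixed $x,\eta\in\R$ and all sufficiently small $\varepsilon$:
\begin{enumerate}
\item if $\eta<f^\flat(x)$, then $x+i\varepsilon\eta\notin\Phi_f(\overline\HH)$;
\item if $\eta>f^\flat(x)$, then $x+iy\in\Phi_f(\HH)$ for all $y\in[\varepsilon\eta,\frac14]$;
\item the line $\im w=\frac14$ lies in $\Phi_f(\HH)$.
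\end{enumerate}
\end{lemma}
\begin{proof}
The partial fraction expansion of $f^\flat$ on the real line has the form
\[
f^\flat(x)=a+\rho(x)+\overline{\rho(x)},\qquad a\in\R,\qquad\rho(z)=\frac{\rho_1}{z+i}+\frac{\rho_2}{(z+i)^2}.
\]
Put $h=i(a+2\rho)$, so that $\im h=f^\flat$ on $\R$. Define
\[
\Phi_f(z)=z+\varepsilon h(z).
\]
On the half-plane $\Pi=\{\im z\ge-\frac12\}$, both $|h|$ and $|h'|$ are bounded by a constant $K$.

Let $\varepsilon K<\frac14$, and let $w=x+iy$ with $|y|\le\frac14$. The map $z\mapsto w-\varepsilon h(z)$ is a contraction of $\Pi$ into itself. So the equation $\Phi_f(z)=w$ has exactly one solution $z(w)$ in $\Pi$. Consequently $w\in\Phi_f(\HH)$ if $\im z(w)>0$, and $w\notin\Phi_f(\overline\HH)$ if $\im z(w)<0$.

We have $|z(w)-x|\le|y|+\varepsilon K$ and $\im z(w)=y-\varepsilon\im h(z(w))$. Therefore
\begin{equation}\label{estimate}
\bigl|\im z(w)-y+\varepsilon f^\flat(x)\bigr|\le\varepsilon K(|y|+\varepsilon K).
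\end{equation}
For $y=\varepsilon\eta$ this gives $\im z(w)=\varepsilon(\eta-f^\flat(x))+O(\varepsilon^2)$, which proves claim 1.

The function $y-\varepsilon K|y|$ is increasing. So for $y\in[\varepsilon\eta,\frac14]$, estimate (\ref{estimate}) gives
\[
\im z(w)\ge\varepsilon(\eta-f^\flat(x))-\varepsilon^2K(|\eta|+K),
\]
which proves claim 2. For $y=\frac14$ we have $\im z(w)\ge\frac14-\varepsilon K>0$, which proves claim 3.
\end{proof}

For the region below the graph of $g\in\PP$ we use $\Psi_g=-\Phi_{\tilde g}$, where $\tilde g(x)=-g(-x)$. Applying $w\mapsto-w$ to Lemma \ref{cubic}, we see that for fixed $x,\eta$ and all small $\varepsilon$:
\begin{enumerate}
\item[$1'$.] if $\eta>g^\flat(x)$, then $x+i\varepsilon\eta\notin\Psi_g(\overline\HH)$;
\item[$2'$.] if $\eta<g^\flat(x)$, then $x+iy\in\Psi_g(\HH)$ for all $y\in[-\frac14,\varepsilon\eta]$;
\item[$3'$.] the line $\im w=-\frac14$ lies in $\Psi_g(\HH)$.
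\end{enumerate}

\begin{theorem}[Superlinearly many stability regions]\label{main}
Let $\Omega$ be a two-sided semialgebraic set, and let $\alpha(n)\ge5$. Then there are a pencil $p+\lambda q$ of degree at most $n$, with $p$ and $q$ coprime, and more than $n\,2^{\alpha(n)-7}$ pairwise disjoint open rectangles in the $\lambda$-plane such that:
\begin{enumerate}
\item each rectangle contains a point $\lambda$ at which all roots of $p+\lambda q$ lie in $\Int\Omega$;
\item at every point $\lambda$ of the boundary of a rectangle, some root lies in $\Omega_{un}$.
\end{enumerate}
In particular, the pencil has more than $n\,2^{\alpha(n)-7}$ bounded stability regions, and so does every sufficiently close pencil of the same degree. If $\Omega$ is symmetric, then $p$ and $q$ can be chosen real.
\end{theorem}
\begin{proof}
Take the polynomials $f_j$, $g_j$ and the intervals of Theorem \ref{sandwich}. To each interval $[s,t]$ attach the open rectangle
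\[
\{x+iy\mid s<x<t,\ |y|<\tfrac14\}
\]
in the $w$-plane. These rectangles are pairwise disjoint. Let $C_0$ be the union of their boundaries.

At the midpoint $x$ of each interval we have $\Delta(x)>0$, so we can choose $\eta$ with
\[
\max_jg_j^\flat(x)<\eta<\min_jf_j^\flat(x).
\]
Let $W_0$ be the set of the resulting points $x+i\varepsilon\eta$. For small $\varepsilon$ it has one point in each rectangle. By properties 1 and $1'$, it misses all the sets $\Phi_{f_j}(\overline\HH)$ and $\Psi_{g_j}(\overline\HH)$.

At an endpoint $x$ of an interval we have $\Delta(x)<0$, so there are $j$, $l$ and $\eta$ with $f_j^\flat(x)<\eta<g_l^\flat(x)$. By properties 2 and $2'$, the vertical side over $x$ lies in $\Phi_{f_j}(\HH)\cup\Psi_{g_l}(\HH)$ for small $\varepsilon$. The horizontal sides are covered by properties 3 and $3'$. Only finitely many conditions on $\varepsilon$ have appeared, so we can fix one $\varepsilon$ that satisfies them all.

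Now pass to the coordinate $\lambda=iw+1$, and let $W$ and $C$ be the images of $W_0$ and $C_0$. They avoid $\lambda=0$, which corresponds to $w=i$. The $2N$ functions $i\Phi_{f_j}+1$ and $i\Psi_{g_j}+1$ satisfy the hypotheses of Proposition \ref{merge}, and the sum of their degrees is at most $6N\le n$. That proposition gives a pencil with properties 1 and 2.

No stability region meets the boundary of a rectangle, so each rectangle contains a whole stability region. The set $W$ is finite, the set $C$ is compact, and the sets $\Int\Omega$ and $\Omega_{un}$ are open. By continuity of roots, both properties therefore persist under small perturbations of the pencil.

It remains to treat symmetric $\Omega$. The map $\zeta\mapsto-\bar\zeta$ preserves $\HH$ and $\overline\HH$. Hence, if a family $\Phi$ has the properties of Lemma \ref{cubic} for $f(x)$, then $-\Phi^*$ has them for $f(-x)$. The same holds for properties $1'$--$3'$. By the second part of Theorem \ref{sandwich}, we may therefore choose our $2N$ functions in pairs $\Phi,-\Phi^*$ and $\Psi,-\Psi^*$. Since $i(-\Phi^*)+1=(i\Phi+1)^*$, and likewise for $\Psi$, the last claim of Proposition \ref{merge} applies.
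\end{proof}

The same behaviour occurs in every stratum with many stable roots. As in \cite{Vio2015}, we regard the stratum $(k,l,m)$ as a subset of the projective space of binary forms of degree $k+l+m$.

\begin{proposition}\label{strata}
Let $\Omega$ be two-sided, and let $(k,l,m)$ be a non-empty $D$-stratum with $\alpha(k)\ge5$. Then some complex projective line meets this stratum in more than $k\,2^{\alpha(k)-7}$ connected components.
\end{proposition}
\begin{proof}
Take the pencil of Theorem \ref{main} for $n=k$, and let $d$ be its degree. Homogenise it and multiply it by a fixed binary form with $k-d$ roots in $\Omega$, $l$ roots in $\Omega_{ss}$ and $m$ roots in $\Omega_{un}$. Each rectangle then contains a point of the stratum $(k,l,m)$. On the boundary of a rectangle there are more than $m$ unstable roots, so the boundary misses the stratum.
\end{proof}

For an open disc or half-plane all strata are connected \cite[Section 5]{Vio2015}. Proposition \ref{strata} shows that this does not extend to their line sections, even if one allows a number of components linear in the degree.

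\begin{proposition}\label{function}
Both statements of Theorem \ref{intro2} hold.
\end{proposition}
\begin{proof}
For the first statement, let $\Omega$ be the open unit disc. Take the pencil of Theorem \ref{main}, of degree $d\le n$. The polynomials $z^{n-d}(p+\lambda q)$ form a complex affine line in the space of monic polynomials of degree $n$. Up to the signs of the coordinates, $\mathbb G_n$ is the set of stable polynomials in that space.

For the second statement, let $\Omega$ be the complement of the closed unit disc in $\CP^1$, and consider the function $-p/q$. It takes a value $\lambda\in\CN$ on the closed disc exactly when $p+\lambda q$ has a root there. So the image of the closed disc contains the boundary of each rectangle and omits a point inside each rectangle.
\end{proof}

We have not determined the true order of growth. The alternation of quartics and lines is bounded by $O(N2^{\alpha(N)})$, so a larger lower bound needs other building blocks. Our examples also depend on poles at many different scales, so they say nothing about constant $q$.

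\begin{problem}
Is the number of Schur stability regions of a pencil of degree $n$ equal to $O(n^{1+\varepsilon})$ for every $\varepsilon>0$?
\end{problem}

\begin{problem}
Is that number $O(n)$ for the pencils $p+\lambda$?
\end{problem}

\end{document}
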